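# Composition and Alignment of Diffusion Models without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalafi, Hounie, Ding and Ribeiro solved constrained alignment and product composition in closed form over all distributions. They transferred strong duality to diffusion models by assuming that every path distribution is induced by a score function. No class of scores has this property. We remove the assumption and determine how far the best diffusion model can be from the closed-form solution. Our main tool is a transport–entropy inequality: a sampler can track any target distribution at no extra KL cost, with an error governed by its largest effective noise variance rather than by the sum of these variances. For alignment with Lipschitz rewards and pretrained scores, we obtain an error that is first order in the step size and independent of the dimension, and we identify its optimal leading constant. For composition, strong duality holds for arbitrary pretrained scores, and the error is at most $d/2$ in dimension $d$. This order is attained.

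## 1 Introduction

A pretrained diffusion model is usually adapted before it is used. In *alignment*, the model is finetuned until its samples score well on several rewards. In *composition*, several models are merged into one that stays close to each. Both tasks involve competing requirements, and Khalafi, Hounie, Ding and Ribeiro [1] proposed to express these requirements as constraints.

Their analysis has two levels. Over all distributions, the solutions are a reward-tilted distribution and a weighted geometric mean [1, Theorems 1 and 3]. Over score functions, they prove strong duality provided that every path distribution is induced by some score [1, Theorems 2 and 4]. We call this hypothesis *realizability*. It makes the two levels identical.

Realizability never holds, however large the network is. Every score induces a Markov chain that starts from a standard Gaussian and has Gaussian transitions of prescribed variance. The results of [1] therefore leave open how well a diffusion model can solve either problem. We answer this question in three parts.

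**(i) Approximate realizability**

- We replace the hypothesis by a transport–entropy inequality valid for every target distribution (Theorem 1). Its constant is the largest effective noise variance $H$ of the sampler.

**(ii) Alignment**

- The problem over scores is strongly dual, and its value exceeds the closed-form value by at most $H\Lambda^2/2$. Here $\Lambda$ is the Lipschitz constant of the optimally weighted reward. The same quantity bounds the KL divergence to the closed-form solution (Theorem 2).
- We find the optimal leading constant. For $T$ steps of effective variance $1/T$ and negligible memory of the initial noise, the worst-case excess is $(1+o(1))\Lambda^2/(4T)$ (Theorems 2 and 4).

**(iii) Composition**

- The problem over scores is strongly dual and has a unique optimal output distribution, with no assumption on the pretrained scores. We bound its distance to the geometric mean (Theorem 3) and give examples of matching order (Theorem 5).

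The absence of a duality gap follows from classical convexity arguments, which we credit below. Our contribution is the sharp comparison with the closed-form solutions. Appendix B discusses earlier work.

## 2 Composition and Alignment with Gaussian Transitions

We recall the problems over distributions in Section 2.1 and over scores in Section 2.2. Section 2.3 states the inequality that connects them. Throughout, $\gamma$ is the standard Gaussian distribution and $W_2$ is the quadratic Wasserstein distance.

### 2.1 The problems in distribution space

**Reward alignment:** For a pretrained distribution $q_0$ on $\mathbb R^d$, rewards $r=(r_1,\dots,r_m)$ and thresholds $b\in\mathbb R^m$, let
$$
P^\star_{\rm ALI}=\min_p\big\{D_{\rm KL}(p\|q_0):\ \mathbb E_p r\ge b\big\}. \tag{UR-A}
$$
Suppose that $r$ has all exponential moments under $q_0$, and that some $p$ with finite divergence is strictly feasible. By [1, Theorem 1], $P^\star_{\rm ALI}$ is the maximum over $\lambda\ge0$ of
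$$
D_{\rm ALI}(\lambda)=\lambda^\top b-\log\mathbb E_{q_0}e^{\lambda^\top r}.
$$
For a maximizer $\lambda^\star$, the solution is $p^\star_{\rm ALI}\propto q_0e^{\lambda^{\star\top}r}$.

**Product composition (AND):** For positive continuous densities $q_0^1,\dots,q_0^m$, let
$$
P^\star_{\rm AND}=\min_p F(p),\qquad F(p):=\max_i D_{\rm KL}(p\|q^i_0). \tag{UR-C}
$$
By [1, Theorem 3], $P^\star_{\rm AND}$ is the maximum of $-\log\int\prod_i(q_0^i)^{\lambda_i}$ over the probability simplex. For a maximizer $\lambda^\star$, the solution is $p^\star_{\rm AND}\propto\prod_i(q_0^i)^{\lambda_i^\star}$.

Substituting the two closed forms gives
$$
D_{\rm KL}(p\|p^\star_{\rm ALI})\le D_{\rm KL}(p\|q_0)-P^\star_{\rm ALI}\ \ \text{for feasible }p,
\qquad
D_{\rm KL}(p\|p^\star_{\rm AND})\le F(p)-P^\star_{\rm AND}. \tag{1}
$$

### 2.2 The problems in score space

As in [1], a score $s$ defines the backward process
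$$
X_T\sim\gamma,\qquad X_{t-1}=\sqrt{\alpha_{t-1}/\alpha_t}\,X_t+\beta_t\,s(X_t,t)+\sigma_t\epsilon_t,\qquad t=T,\dots,1,
$$
with independent noises $\epsilon_t\sim\gamma$. We assume $\sigma_t>0$ and $\beta_t\ne0$. The path distribution is $p^s_{0:T}$, and the output distribution is $p_0^s$. Scores range over all Borel functions. Remark 1 treats smaller classes.

The pretrained model $q_{0:T}$ has score $s_q$ and mean maps $M_t(x)=\sqrt{\alpha_{t-1}/\alpha_t}\,x+\beta_ts_q(x,t)$. Choosing a score is equivalent to choosing the *controls* $u_t=\beta_t(s-s_q)(X_t,t)/\sigma_t$, and then
$$
X_{t-1}=M_t(X_t)+\sigma_t(u_t+\epsilon_t). \tag{2}
$$
By the chain rule, the path-wise KL divergence is
$$
J(s):=D_{\rm KL}(p^s_{0:T}\|q_{0:T})=\tfrac12\sum_{t=1}^T\mathbb E|u_t|^2 .
$$
The two problems of [1] over scores are
$$
\bar P^\star_{\rm ALI}=\inf_s\big\{J(s):\ \mathbb E_{p_0^s}r\ge b\big\}, \tag{SR-A}
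$$
$$
\bar P^\star_{\rm AND}=\inf_s F(p^s_0). \tag{SR-C}
$$
Their dual functions are
$$
\bar D_{\rm ALI}(\lambda)=\inf_s\big\{J(s)-\lambda^\top(\mathbb E_{p_0^s}r-b)\big\},\qquad
\bar D_{\rm AND}(\lambda)=\inf_s\sum_i\lambda_iD_{\rm KL}(p_0^s\|q_0^i).
$$
Each infimum runs over scores with finite primal objective. The dual values $\bar D^\star_{\rm ALI}$ and $\bar D^\star_{\rm AND}$ are the suprema over $\lambda\ge0$ and over the simplex, respectively.

### 2.3 Approximate realizability

It is convenient to allow controls with memory and extra randomness. We call square-integrable random vectors $u_T,\dots,u_1$ *admissible* if, in (2) with $X_T\sim\gamma$, each $\epsilon_t$ is independent of $(X_t,u_t)$. The next lemma is a case of the purification theorems of [3, 4].

**Lemma 1 (Purification).** *Let $(u_t)$ be admissible, and let $\phi_1,\dots,\phi_n$ be Borel functions with $\mathbb E|\phi_j(X_0)|<\infty$. Then some score $s$ satisfies $J(s)=\frac12\sum_t\mathbb E|u_t|^2$ and $\mathbb E_{p_0^s}\phi_j=\mathbb E\phi_j(X_0)$ for all $j$.*

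A proof is included in Appendix D.1.

**Assumption 1 (Lipschitz data).** Each $M_t$ is $\ell_t$-Lipschitz, with $\ell_t>0$, and each reward is Lipschitz.

We treat the initial noise as an extra step by setting $\epsilon_{T+1}=X_T$ and $\sigma_{T+1}=1$. For $1\le t\le T+1$, define
$$
h_t=\sigma_t^2\prod_{k<t}\ell_k^2,\qquad S_t=\sum_{k<t}h_k .
$$
The *effective variance* $h_t$ measures how much the noise of step $t$ can move the output. Set
$$
H=\max_t h_t,\qquad G(c)=\max_t\big\{h_t+(1-c)S_t\big\}.
$$
Thus $G(c)\ge h_1>0$ and $G(1)=H$.

**Theorem 1 (Approximate realizability).** *Let Assumption 1 hold, let $c>0$, and let $D_{\rm KL}(\pi\|q_0)<\infty$. There are admissible controls whose cost $J_0=\frac12\sum_t\mathbb E|u_t|^2$ and output distribution $\nu$ satisfy*
$$
\frac{J_0}{c}+\frac{W_2^2(\nu,\pi)}{2G(c)}\le D_{\rm KL}(\pi\|q_0). \tag{3}
$$
*Consequently,*
$$
\inf_s\left\{\frac{J(s)}{c}+\frac{W_2^2(p_0^s,\pi)}{2G(c)}\right\}\le D_{\rm KL}(\pi\|q_0). \tag{4}
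$$

The proof is in Appendix C.1. The endpoint value $G(0)=\sum_th_t$ is the classical constant in Talagrand's inequality for $q_0$ [6, 7]. It does not shrink when the time grid is refined. At $c=1$, the sampler spends no more KL divergence than the target does, and the sum is replaced by its largest term.

## 3 Aligning a Pretrained Model without Realizability

Section 3.1 compares Problem (SR-A) with its closed-form counterpart. Section 3.2 gives an explicit score that achieves the optimal constant in the Lagrangian.

### 3.1 Strong duality and distance to the reward-tilted distribution

**Assumption 2 (Feasibility).** Some score with $J(s)<\infty$ satisfies $\mathbb E_{p_0^s}r_i>b_i$ for all $i$.

Put $\theta_t=\frac12$ for $t\le T$ and $\theta_{T+1}=1$, and define
$$
\Gamma=\tfrac12\max_t\theta_th_t=\max\Big\{\tfrac12h_{T+1},\ \tfrac14\max_{t\le T}h_t\Big\}.
$$

**Theorem 2 (Reward alignment).** *Let Assumptions 1 and 2 hold. Then $\bar P^\star_{\rm ALI}=\bar D^\star_{\rm ALI}$, and the dual value is attained. Let $\bar\lambda$ be any dual solution, and let $\bar\lambda^\top r$ be $\Lambda$-Lipschitz.*

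*(a) For every $c>0$,*
$$
P^\star_{\rm ALI}\le\bar P^\star_{\rm ALI}\le cP^\star_{\rm ALI}+\frac{G(c)\Lambda^2}{2c}.
$$
*In particular, $\bar P^\star_{\rm ALI}-P^\star_{\rm ALI}\le H\Lambda^2/2$.*

*(b) If $6\Lambda\sqrt H<1$, then*
$$
\bar P^\star_{\rm ALI}-P^\star_{\rm ALI}\le\frac{\Gamma\Lambda^2}{1-6\Lambda\sqrt H}.
$$

*(c) Every feasible score with $J(s)\le\bar P^\star_{\rm ALI}+\delta$ satisfies*
$$
D_{\rm KL}(p_0^s\|p^\star_{\rm ALI})\le\bar P^\star_{\rm ALI}-P^\star_{\rm ALI}+\delta .
$$

*(d) Suppose that the rewards are $1$-Lipschitz. Suppose also that some distribution $\pi$ has $D_{\rm KL}(\pi\|q_0)\le K$ and $\mathbb E_\pi r_i\ge b_i+\xi$ for all $i$, where $\xi>\sqrt{2G(c)K}$ for some $c>0$. Then Assumption 2 holds automatically, and one can take $\Lambda=2cK/\xi$.*

The proof is in Appendix C.2. Neither the dimension nor the number of constraints appears in these bounds. Part (d) expresses them through the distribution problem alone. For instance, $c=1$ gives an excess of at most $2HK^2/\xi^2$.

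The products in $h_t$ can be exponentially large when the mean maps expand. Taking $c$ slightly above $1$ removes this effect.

**Corollary 1 (First-order error).** *Let Assumptions 1 and 2 hold, with $\sigma_t^2=\eta$ for all $t\le T$. Suppose that, for some $B\ge0$ and $T_0$,*
$$
\ell_t^2\le1+B\eta\ \ (t\le T_0),\qquad \ell_t\le1\ \ (t>T_0),\qquad \prod_{t>T_0}\ell_t^2\le\eta .
$$
*Then $\bar P^\star_{\rm ALI}-P^\star_{\rm ALI}\le\eta\,\big(BP^\star_{\rm ALI}+\Lambda^2/2\big)$.*

The last two conditions say that the sampler forgets its initial noise during the high-noise phase. Appendix C.3 proves the corollary and verifies these two conditions for exact scores of bounded data.

**Remark 1.** Theorem 2 holds unchanged for a smaller class of scores, provided that every bounded Borel control is the almost everywhere limit of a uniformly bounded sequence of controls from the class. Examples are $s_q$ plus smooth compactly supported functions, and $s_q$ plus ReLU networks of unrestricted size. Appendix D.3 gives the argument.

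### 3.2 An explicit near-minimizer of the Lagrangian

For a Lipschitz function $f$, define the usual soft value functions
$$
V_0=f,\qquad U_t(y)=\log\mathbb E\,e^{V_{t-1}(y+\sigma_t\epsilon)},\qquad V_t=U_t\circ M_t,
$$
where $\epsilon\sim\gamma$. Let $s_f$ be the score with controls $u_t=\sigma_t\nabla U_t(M_t(X_t))$.

**Lemma 2 (Guided score).** *Let Assumption 1 hold, and let $f$ be $\Lambda$-Lipschitz with $6\Lambda\sqrt H<1$. Let $q^f_{0:T}\propto q_{0:T}\,e^{f(x_0)}$. Then*
$$
J(s_f)-\mathbb E_{p_0^{s_f}}f+\log\mathbb E_{q_0}e^f
= D_{\rm KL}\big(p^{s_f}_{0:T}\,\big\|\,q^f_{0:T}\big)\le\frac{\Gamma\Lambda^2}{1-6\Lambda\sqrt H}.
$$

The proof is in Appendix C.4. Each step incurs an error because the tilted transition is not Gaussian. These errors are bounded by the increments of a single monotone quantity in $[0,1]$, so they do not accumulate.

## 4 Composing Pretrained Models without Realizability

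Let $q_0^1,\dots,q_0^m$ be the output distributions of arbitrary Borel scores. Assumptions 1 and 2 are not used in this section. Choose $\tau>0$ and $L\in[0,\infty]$ such that, for all $i$,
$$
\nabla^2\log q_0^i\succeq-I/\tau,\qquad \log(q_0^i/q_0^1)\ \text{is $L$-Lipschitz}.
$$
The choice $\tau=\sigma_1^2$, $L=\infty$ is always valid, because $q_0^i(x)\,e^{|x|^2/(2\sigma_1^2)}$ is a Laplace transform and hence log-convex.

**Theorem 3 (Product composition).** *We have $\bar P^\star_{\rm AND}=\bar D^\star_{\rm AND}$, and both values are attained. All optimal scores have the same output distribution $\bar p$, and*
$$
D_{\rm KL}(\bar p\|p^\star_{\rm AND})\le\bar P^\star_{\rm AND}-P^\star_{\rm AND}\le\frac{\sigma_1^2}{2}\min\Big\{\frac d\tau,\ L^2\Big\}.
$$
*In particular, the excess never exceeds $d/2$.*

The proof is in Appendix C.5. Only the last variance $\sigma_1^2$ enters, since the point-wise KL divergence does not charge for the path. The term $\sigma_1^2L^2/2$ is independent of the dimension. It applies when the pretrained models differ by Lipschitz tilts.

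## 5 Worst-Case Examples

We show that the bounds for alignment and composition are sharp in Sections 5.1 and 5.2, respectively.

### 5.1 Alignment

**Theorem 4 (Lower bounds for alignment).** *Fix any schedule $(\sigma_k,\ell_k)_{k\le T}$ and any $t\in\{1,\dots,T+1\}$. For each dimension $d$, there are a pretrained model satisfying Assumption 1 and a single $1$-Lipschitz reward, with the following properties as $d\to\infty$.*

*(a) For every $\lambda\ge0$, $\ \liminf\,\big(\bar D_{\rm ALI}(\lambda)-D_{\rm ALI}(\lambda)\big)\ge\theta_th_t\lambda^2/2$.*

*(b) If $t\ge2$ and $b=S_t\Lambda$ with $\Lambda>0$, then Assumption 2 holds, $\bar\lambda=\Lambda$ for large $d$, and*
$$
\liminf\,\big(\bar P^\star_{\rm ALI}-P^\star_{\rm ALI}\big)\ge\frac{\theta_th_t\Lambda^2}{2}\cdot\frac{S_t}{S_t+\theta_th_t}.
$$

*(c) If (4) holds for these models, for all $d$ and $\pi$, with a constant $G>0$ in place of $G(c)$, then $G\ge\theta_th_t+(1-c)S_t$.*

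The proof is in Appendix C.6. By (a), the constant $\Gamma$ in Lemma 2 is optimal for every schedule. By (c), the only possible dimension-free improvement of $G(c)$ is to reduce its term $h_t$ by a factor of at most two.

For the constrained problem, take $h_1=\dots=h_T=1/T$, fix $\Lambda$, and let $T\to\infty$. Theorems 2(b) and 4(b) then give
$$
\sup\big(\bar P^\star_{\rm ALI}-P^\star_{\rm ALI}\big)=(1+o(1))\cdot
\begin{cases}\Lambda^2/(4T)&\text{if }h_{T+1}\le1/(2T),\\[2pt] \Lambda^2/(2T)&\text{if }h_{T+1}=1/T.\end{cases}
$$
The supremum is over all instances of Theorem 2 with this schedule and this $\Lambda$. Hence neither $\Gamma\Lambda^2$ nor $H\Lambda^2/2$ can be improved by a constant factor.

### 5.2 Product composition

**Theorem 5 (Lower bound for composition).** *There is an absolute constant $\delta_0>0$ with the following property. For every schedule, every $d$ and every $L\ge1/\sigma_1$, there are two pretrained models with an $L$-Lipschitz log-density ratio such that*
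$$
\bar P^\star_{\rm AND}-P^\star_{\rm AND}\ \ge\ \inf_sD_{\rm KL}(p_0^s\|p^\star_{\rm AND})\ \ge\ \delta_0\big\lfloor\min\{d,\sigma_1^2L^2\}\big\rfloor .
$$

The proof is in Appendix C.7. Together with Theorem 3, it shows that the worst-case excess has order $\min\{d,\sigma_1^2L^2\}$ whenever $\sigma_1L\ge1$.

## 6 Conclusion

Strong duality for constrained alignment and composition does not require realizability. The closed-form solutions, however, are in general out of reach of a sampler with Gaussian transitions. We have bounded the resulting loss for both problems. For alignment, the loss is first order in the step size, is independent of the dimension, and has an explicit optimal leading constant.

## A Limitations

We require positive noise at every step and, for alignment, Lipschitz data. We do not study networks of fixed size, convergence of training, or sample complexity. As in (SR-A) and (SR-C), scores need not be gradients of the log-densities of a forward process. This also applies to the pretrained scores in our examples. For composition, we do not claim sharpness when $\sigma_1L<1$ or $\tau\gg\sigma_1^2$.

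## B Related Work

**Duality for constrained diffusion models.** The closest work is [1], whose problems and closed forms we use. The later paper [2] applies Lyapunov's convexity theorem to nonconvex unlearning problems. Purification for nonatomic decision processes is due to [3, 4], and [5] proves zero duality gap for deterministic policies under a nonatomicity assumption. The equality $\bar P^\star_{\rm ALI}=\bar D^\star_{\rm ALI}$ is an application of these ideas. They compare a problem with its own dual and do not bound $\bar P^\star-P^\star$.

**Finetuning as stochastic control.** In continuous time, drift control realizes exponential tilts exactly, up to a bias from the initial distribution [10, 11, 12]. Our term $h_{T+1}$ accounts for that bias. The discrete control problem is studied in [13] for smooth data and large regularization. For other and more general control problems with Lipschitz data, [14] obtains order $1/4$ in the step size for piecewise constant policies, and [15] obtains order $1/5$ for a splitting scheme. Those results use a continuous-time benchmark. Our first-order bound uses the match between the KL cost and the Gaussian noise.

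**Transport inequalities.** The proof of Theorem 1 starts from Talagrand's coordinatewise coupling [6]; see [7, 8] for dynamic versions. Steering one chain toward another by closing a fraction of the gap at each step is a known device, used for example in [9]. We combine the two with a potential that charges both the control cost and the remaining distance to the entropy of the target. The telescoping in Lemma 2 is similar in spirit to the $L^2$-regularity of backward SDEs [16].

**Gaussian mixtures.** Reverse KL approximation by mixtures of fixed variance is studied in [17] for targets that are themselves such mixtures. Theorem 5 shows that product composition can leave this class.

## C Proofs

We use the following standard facts.

**(F1) Convex duality** [18, §8.6]. Consider minimizing a real convex function on a convex set, under finitely many real convex inequality constraints. If the value is finite and a strictly feasible point exists, then the Lagrangian dual has the same value and attains it.

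**(F2) Talagrand's coupling** [6]. Let $D_{\rm KL}(\rho\|\gamma)<\infty$ on $\mathbb R^N$. There is a Borel map $\mathcal T$ that pushes $\gamma$ to $\rho$, whose $j$th coordinate depends only on the first $j$ variables, and which satisfies
$$
\mathbb E_\gamma|\mathcal T(z)-z|^2\le2D_{\rm KL}(\rho\|\gamma).
$$
This is the Knothe–Rosenblatt map. The bound follows from the one-dimensional inequality for each conditional distribution and the chain rule.

**(F3) Gaussian inequalities.** If $g$ is $a$-Lipschitz, then $\log\mathbb E_\gamma e^{g-\mathbb E_\gamma g}\le a^2/2$. For $\Psi$ in the Gaussian Sobolev space,
$$
\operatorname{Var}_\gamma\Psi\le\tfrac12\mathbb E_\gamma|\nabla\Psi|^2+\tfrac12|\mathbb E_\gamma\nabla\Psi|^2\le\mathbb E_\gamma|\nabla\Psi|^2. \tag{5}
$$
Indeed, if $\Psi_n$ is the Hermite component of degree $n$, then $\mathbb E|\nabla\Psi|^2=\sum_nn\|\Psi_n\|_2^2$ and $|\mathbb E\nabla\Psi|^2=\|\Psi_1\|_2^2$.

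### C.1 Proof of Theorem 1

*Step 1: a process with output $\pi$.* Let $\Phi$ map the noises $(z_{T+1},\dots,z_1)$ to the output of the pretrained chain. On $\mathbb R^{d(T+1)}$, let $\rho$ have density $\frac{d\pi}{dq_0}\circ\Phi$ with respect to $\gamma$. Then $\Phi$ pushes $\rho$ to $\pi$, and $D_{\rm KL}(\rho\|\gamma)=D_{\rm KL}(\pi\|q_0)$.

By (F2), there are vectors $v_t=v_t(\epsilon_{T+1},\dots,\epsilon_t)$ such that $(\epsilon_t+v_t)_t\sim\rho$ and
$$
\sum_{t=1}^{T+1}\mathbb E|v_t|^2\le2D_{\rm KL}(\pi\|q_0). \tag{6}
$$
Define
$$
Y_T=\epsilon_{T+1}+v_{T+1},\qquad Y_{t-1}=M_t(Y_t)+\sigma_t(\epsilon_t+v_t).
$$
Then $Y_0\sim\pi$. The vectors $v_t$ cannot serve as controls, because $v_t$ depends on $\epsilon_t$ and $v_{T+1}$ changes the initial distribution.

*Step 2: an admissible process that follows it.* Set $G_T=1$, and for $t=T,\dots,1$ define
$$
A_t=\ell_t^2G_t,\qquad \kappa_t=\min\{1,\ c\sigma_t^2/A_t\},\qquad G_{t-1}=\sigma_t^2+(1-\kappa_t)A_t .
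$$
Equivalently,
$$
G_{t-1}=\max\{\sigma_t^2,\ \ell_t^2G_t+(1-c)\sigma_t^2\}. \tag{7}
$$
The numbers $\tilde G_t=G_t\prod_{k\le t}\ell_k^2$ satisfy $\tilde G_T=h_{T+1}$ and $\tilde G_{t-1}=\max\{h_t,\tilde G_t+(1-c)h_t\}$. Unrolling this recursion gives $G_0=G(c)$.

Run (2) with the same noises, starting from $X_T=\epsilon_{T+1}$, with
$$
w_t=M_t(Y_t)-M_t(X_t),\qquad u_t=\kappa_tw_t/\sigma_t .
$$
Both $X_t$ and $u_t$ are functions of $\epsilon_{T+1},\dots,\epsilon_{t+1}$, so they are independent of $\epsilon_t$.

*Step 3: the potential.* Let $\Delta_t=Y_t-X_t$. Then $\Delta_{t-1}=(1-\kappa_t)w_t+\sigma_tv_t$. The Cauchy–Schwarz inequality and the bound $\kappa_t\le c\sigma_t^2/A_t$ give, respectively,
$$
\frac{|\Delta_{t-1}|^2}{G_{t-1}}\le\frac{(1-\kappa_t)|w_t|^2}{A_t}+|v_t|^2,\qquad
\frac{|u_t|^2}{c}\le\frac{\kappa_t|w_t|^2}{A_t}.
$$
Adding these and using $|w_t|\le\ell_t|\Delta_t|$, we obtain
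$$
\frac{|\Delta_{t-1}|^2}{G_{t-1}}+\frac{|u_t|^2}{c}\le\frac{|\Delta_t|^2}{G_t}+|v_t|^2 .
$$
Since $\Delta_T=v_{T+1}$, summing over $t$ yields
$$
\frac{|Y_0-X_0|^2}{G(c)}+\frac1c\sum_{t=1}^T|u_t|^2\le\sum_{t=1}^{T+1}|v_t|^2 .
$$
Taking expectations and using (6) proves admissibility and (3).

*Step 4: passage to scores.* The distribution $\nu$ has a finite second moment, because the maps $M_t$ are Lipschitz and the controls are square-integrable. Fix a countable family of bounded continuous functions that determines weak convergence. Apply Lemma 1 to $|x|^2$ and the first $n$ members of this family. The resulting scores satisfy $J(s_n)=J_0$, and $p_0^{s_n}\to\nu$ weakly with equal second moments. Hence $W_2(p_0^{s_n},\nu)\to0$, and (4) follows. ∎

### C.2 Proof of Theorem 2

If $J(s)<\infty$, then $X_0$ is square-integrable, so the rewards are integrable. Consider
$$
\mathcal C=\big\{(J(s),\mathbb E_{p_0^s}r):\ J(s)<\infty\big\}\subset\mathbb R^{1+m}.
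$$
Choosing between two scores by an independent coin toss gives admissible controls. Lemma 1 therefore shows that $\mathcal C$ is convex. Problem (SR-A) minimizes $y_0$ over $(y_0,y)\in\mathcal C$ subject to $y\ge b$. Assumption 2 and (F1) give strong duality and dual attainment.

The hypotheses of Section 2.1 also hold. Under the pretrained model, the rewards are Lipschitz functions of Gaussian noise, so they have all exponential moments. Data processing gives $D_{\rm KL}(p_0^s\|q_0)\le J(s)$, so strict feasibility carries over to (UR-A).

**(a)** The lower bound follows from data processing. For the upper bound, apply (3) to $\pi=p^\star_{\rm ALI}$ and put $W=W_2(\nu,\pi)$. Lemma 1 gives a score with cost $J_0$ and expected rewards $\mathbb E_\nu r$. Since $\pi$ is feasible and $\bar\lambda^\top r$ is $\Lambda$-Lipschitz,
$$
\begin{aligned}
\bar P^\star_{\rm ALI}=\bar D_{\rm ALI}(\bar\lambda)
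&\le J_0-\bar\lambda^\top(\mathbb E_\nu r-b)\le J_0+\Lambda W\\
&\le cP^\star_{\rm ALI}-\frac{cW^2}{2G(c)}+\Lambda W
\le cP^\star_{\rm ALI}+\frac{G(c)\Lambda^2}{2c}.
\end{aligned}
$$

**(b)** Lemma 2 with $f=\bar\lambda^\top r$ gives
$$
\bar D_{\rm ALI}(\bar\lambda)\le D_{\rm ALI}(\bar\lambda)+\frac{\Gamma\Lambda^2}{1-6\Lambda\sqrt H}.
$$
The left side equals $\bar P^\star_{\rm ALI}$, and $D_{\rm ALI}(\bar\lambda)\le P^\star_{\rm ALI}$.

**(c)** Combine (1) with $D_{\rm KL}(p_0^s\|q_0)\le J(s)$.

**(d)** Apply (3) and Lemma 1 to the given $\pi$. Now $W=W_2(\nu,\pi)\le\sqrt{2G(c)K}<\xi$. The resulting score satisfies every constraint with margin at least $\xi-W>0$, which proves Assumption 2. Since $1/(2G(c))\ge K/\xi^2$, its cost satisfies $J_0\le cK(1-W^2/\xi^2)$. Finally,
$$
0\le\bar D_{\rm ALI}(\bar\lambda)\le J_0-(\xi-W)\|\bar\lambda\|_1 .
$$
Hence $\|\bar\lambda\|_1\le cK(\xi+W)/\xi^2\le2cK/\xi$, and $\bar\lambda^\top r$ is $\|\bar\lambda\|_1$-Lipschitz. ∎

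### C.3 Proof of Corollary 1

Take $c=1+B\eta$. For $t>T_0$, (7) gives $G_{t-1}\le\max\{\eta,\ell_t^2G_t\}$. Therefore
$$
G_{T_0}\le\max\Big\{\eta,\prod_{t>T_0}\ell_t^2\Big\}=\eta .
$$
If $t\le T_0$ and $G_t\le\eta$, then (7) gives $G_{t-1}\le\max\{\eta,(1+B\eta)\eta-B\eta^2\}=\eta$. Thus $G(c)\le\eta$, and Theorem 2(a) gives the claim. ∎

To illustrate the hypotheses, let the data satisfy $|X|\le R$, and let $\bar p_\tau$ be the density of $e^{-\tau/2}X+\sqrt{1-e^{-\tau}}\,\epsilon$. The Euler mean map at noise time $\tau$ is $x+\eta\,(x/2+\nabla\log\bar p_\tau(x))$, and
$$
\nabla^2\log\bar p_\tau(x)=-\frac{I}{1-e^{-\tau}}+\frac{e^{-\tau}}{(1-e^{-\tau})^2}\operatorname{Cov}(X\mid x).
$$
Once $e^{-\tau}\le\min\{1/2,\,1/(16R^2)\}$, this matrix lies between $-2I$ and $-\frac34I$. For $\eta\le2/3$, the mean map is then $(1-\eta/4)$-Lipschitz. Any $\lceil2\eta^{-1}\log(1/\eta)\rceil$ such steps give $\prod\ell_t^2\le\eta$.

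### C.4 Proof of Lemma 2

We need a one-step estimate, which is proved in Appendix D.2.

**Lemma 3 (One Gaussian step).** *Let $\varphi$ be $a$-Lipschitz with $a<1/6$. Let $\rho\propto e^\varphi\gamma$ and $u=\mathbb E_\rho\nabla\varphi$. Then*
$$
D_{\rm KL}(\gamma\|\rho)\le\frac{\mathbb E|\nabla\varphi(\epsilon)|^2}{2(1-6a)},\qquad
D_{\rm KL}\big(\mathcal N(u,I)\,\big\|\,\rho\big)\le\frac{\mathbb E|\nabla\varphi(u+\epsilon)|^2-|u|^2}{4(1-6a)}.
$$

The equality in Lemma 2 follows from the definition of $q^f_{0:T}$. For the inequality, we may assume $\Lambda>0$. Put $a=\Lambda\sqrt H$ and $\Lambda_t=\Lambda\prod_{k\le t}\ell_k$. By induction, $V_t$ is $\Lambda_t$-Lipschitz. Also
$$
\sigma_t^2\Lambda_{t-1}^2=\Lambda^2h_t\le a^2\qquad(1\le t\le T+1).
$$

The distribution $q^f_{0:T}$ is Markov. Its initial distribution is proportional to $e^{V_T}\gamma$. Its transition from $x$ at step $t$ is proportional to $e^{V_{t-1}}\mathcal N(M_t(x),\sigma_t^2I)$. By the chain rule, the divergence in Lemma 2 equals $\sum_{t=1}^{T+1}K_t$, where $K_{T+1}$ compares the initial distributions and $K_t$, for $t\le T$, is the expected divergence between the transitions at step $t$.

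Let $(X_t)$ be the chain with score $s_f$. Every $X_t$ has a density, so we may define
$$
E_t=\mathbb E|\nabla V_t(X_t)|^2/\Lambda_t^2\in[0,1].
$$
Given $X_t=x$, apply the second bound of Lemma 3 to $\varphi(z)=V_{t-1}(M_t(x)+\sigma_tz)$. Differentiating $U_t$ under the integral shows that $\mathbb E_\rho\nabla\varphi=\sigma_t\nabla U_t(M_t(x))$, which is the control of $s_f$. Since $U_t$ is smooth, $|\nabla V_t|\le\ell_t|(\nabla U_t)\circ M_t|$ almost everywhere. Hence, for $t\le T$,
$$
0\le K_t\le\frac{\sigma_t^2\big(\mathbb E|\nabla V_{t-1}(X_{t-1})|^2-\mathbb E|\nabla U_t(M_t(X_t))|^2\big)}{4(1-6a)}
\le\frac{\Lambda^2h_t\,(E_{t-1}-E_t)}{4(1-6a)}.
$$
In particular $E_{t-1}\ge E_t$, so we may replace $h_t/4$ by $\Gamma$. The first bound of Lemma 3, with $\varphi=V_T$, gives
$$
K_{T+1}\le\frac{\Lambda^2h_{T+1}E_T}{2(1-6a)}\le\frac{\Gamma\Lambda^2E_T}{1-6a}.
$$
The sum of these bounds telescopes to $\Gamma\Lambda^2E_0/(1-6a)$, and $E_0\le1$. ∎

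### C.5 Proof of Theorem 3

Write $\sigma=\sigma_1$, $\gamma_\sigma=\mathcal N(0,\sigma^2I)$ and $p^\star=p^\star_{\rm AND}$.

*The output distributions.* The variable $X_1$ has a density, and the last mean map can be any Borel function. Every probability measure on $\mathbb R^d$ is a Borel image of any nonatomic one. Hence the set of output distributions is exactly
$$
\mathcal M_d=\{\mu*\gamma_\sigma:\ \mu\text{ a probability measure on }\mathbb R^d\}.
$$
This set is convex. It is also weakly closed: divide the characteristic functions of a convergent sequence by that of $\gamma_\sigma$, and apply Lévy's continuity theorem.

*Duality and uniqueness.* Each $q_0^i\in\mathcal M_d$ is bounded below by a positive multiple of $e^{-|x|^2/\sigma^2}$, so $F(\gamma_\sigma)<\infty$. Consider minimizing $y\in\mathbb R$ over $p\in\mathcal M_d$ with $F(p)<\infty$, subject to $D_{\rm KL}(p\|q^i_0)\le y$ for all $i$. This problem is convex and strictly feasible. Its dual function equals $\bar D_{\rm AND}$ on the simplex and $-\infty$ elsewhere. Thus (F1) gives strong duality and dual attainment.

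The sublevel sets of $F$ are weakly compact, so $F$ attains its minimum on $\mathcal M_d$. As a maximum of finitely many strictly convex functions, $F$ is strictly convex where it is finite. The minimizer $\bar p$ is therefore unique. The first inequality of the theorem is (1).

*The bound in terms of $d/\tau$.* Let $p^\star_z$ be the translate of $p^\star$ by $z$. The Hessian bound gives
$$
\log q_0^i(x+z)+\log q_0^i(x-z)\ge2\log q_0^i(x)-|z|^2/\tau .
$$
It follows that
$$
\tfrac12D_{\rm KL}(p_z^\star\|q_0^i)+\tfrac12D_{\rm KL}(p_{-z}^\star\|q_0^i)\le D_{\rm KL}(p^\star\|q_0^i)+\frac{|z|^2}{2\tau}.
$$
Average over $z\sim\gamma_\sigma$ and use convexity of the divergence. This gives $F(p^\star*\gamma_\sigma)\le P^\star_{\rm AND}+\sigma^2d/(2\tau)$.

*The bound in terms of $L^2$.* Let $L<\infty$, and write $q_0^1=\mu_1*\gamma_\sigma$. Reweight $\mu_1(dy)\gamma(dz)$ by $(p^\star/q_0^1)(y+\sigma z)$, and disintegrate the result as $\mu(dy)\rho_y(dz)$. Under this measure, $y+\sigma z$ has distribution $p^\star$. Set
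$$
p=\mu*\gamma_\sigma\in\mathcal M_d,\qquad Q=\int D_{\rm KL}(\rho_y\|\gamma)\,\mu(dy).
$$
Data processing and the chain rule give
$$
D_{\rm KL}(p\|q_0^1)\le D_{\rm KL}(\mu\|\mu_1)=D_{\rm KL}(p^\star\|q_0^1)-Q .
$$
The function $f_i=\log(q_0^i/q_0^1)$ is $p^\star$-integrable, because $F(p^\star)<\infty$. Applying (F2) to each $\rho_y$ gives
$$
|\mathbb E_pf_i-\mathbb E_{p^\star}f_i|\le\sigma L\int\sqrt{2D_{\rm KL}(\rho_y\|\gamma)}\,\mu(dy)\le Q+\sigma^2L^2/2 .
$$
The same estimate for $|f_i|$ shows that $f_i$ is $p$-integrable. Therefore
$$
D_{\rm KL}(p\|q_0^i)=D_{\rm KL}(p\|q_0^1)-\mathbb E_pf_i\le D_{\rm KL}(p^\star\|q_0^i)+\sigma^2L^2/2 .
$$
Taking the maximum over $i$ completes the proof. ∎

### C.6 Proof of Theorem 4

*The models.* Since $\beta_k\ne0$, we may prescribe the mean maps freely. Let $e_1$ be the first coordinate vector.

- If $t=T+1$, take $M_k(x)=\ell_kx$ for all $k$, and $r(x)=e_1^\top x$.
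- If $2\le t\le T$, take $M_k=0$ for $k\ge t$, $M_{t-1}(x)=\ell_{t-1}|x|e_1$, $M_k(x)=\ell_kx$ for $k<t-1$, and $r(x)=e_1^\top x$.
- If $t=1$, take $M_k=0$ for all $k$, and $r(x)=|x|$.

Subtract a constant from $r$ so that $\mathbb E_{q_0}r=0$. With the convention $u_{T+1}=0$, all three cases give
$$
r(X_0)=\sqrt{h_t}\,\zeta(u_t+\epsilon_t)+\sum_{k<t}\sqrt{h_k}\,e_1^\top(u_k+\epsilon_k).
$$
Here $\zeta(z)=|z|-\mathbb E|\epsilon|$ if $t\le T$, and $\zeta(z)=e_1^\top z$ if $t=T+1$.

*What scores can achieve.* Concavity of the square root gives
$$
|z+u|\le|z|+\frac{2z^\top u+|u|^2}{2|z|}.
$$
For $d\ge3$, we have $\mathbb E|\epsilon|^{-1}\le(\mathbb E|\epsilon|^{-2})^{1/2}=(d-2)^{-1/2}$. By symmetry, $\mathbb E|u+\epsilon|-\mathbb E|\epsilon|\le|u|^2/(2\sqrt{d-2})$. Thus every score with finite cost satisfies
$$
\mathbb E_{p_0^s}r\le\sqrt{\frac{h_t}{d-2}}\,J'+\sqrt{2S_tJ''},\qquad
J'=\tfrac12\mathbb E|u_t|^2,\quad J''=\tfrac12\sum_{k<t}\mathbb E|u_k|^2, \tag{8}
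$$
and $J'+J''\le J(s)$. If $\lambda\ge0$ and $\lambda^2h_t\le d-2$, it follows that
$$
J(s)-\lambda\,\mathbb E_{p_0^s}r\ge J''-\lambda\sqrt{2S_tJ''}\ge-S_t\lambda^2/2 .
$$
Equality holds for $u_k=\lambda\sqrt{h_k}\,e_1$ when $k<t$, and $u_k=0$ otherwise. Hence
$$
\bar D_{\rm ALI}(\lambda)=\lambda b-S_t\lambda^2/2\qquad\text{whenever }\lambda^2h_t\le d-2. \tag{9}
$$

*What distributions can achieve.* Fix $y\ge0$. In the pretrained chain, shift $\epsilon_k$ by $y\sqrt{h_k}\,e_1$ for each $k<t$. If $t=T+1$, shift $\epsilon_t$ in the same way. If $t\le T$, multiply $\epsilon_t$ by $1+\omega$ instead, where $\omega=y\sqrt{h_t}/(2\sqrt d)$. This dilation has KL cost
$$
d\big(\omega+\omega^2/2-\log(1+\omega)\big)\le d\omega^2=y^2h_t/4 .
$$
It increases the expected reward by $\frac12yh_t\,\mathbb E|\epsilon|/\sqrt d$, and $\mathbb E|\epsilon|/\sqrt d\to1$.

Let $\pi_y$ be the resulting output distribution, and put $\Sigma=S_t+\theta_th_t$. By data processing,
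$$
D_{\rm KL}(\pi_y\|q_0)\le\Sigma y^2/2,\qquad\mathbb E_{\pi_y}r=\Sigma_d\,y, \tag{10}
$$
where $\Sigma_d$ does not depend on $y$ and tends to $\Sigma$.

**(a)** Taking $y=\lambda$ in (10) gives $D_{\rm ALI}(\lambda)\le\lambda b-\Sigma\lambda^2/2+o(1)$. Compare this with (9).

**(b)** Since $S_t>0$, constant controls reach every reward level, so Assumption 2 holds. For large $d$, (9) shows that $\Lambda$ is a strict local maximizer of the concave function $\bar D_{\rm ALI}$. Hence $\bar\lambda=\Lambda$ and $\bar P^\star_{\rm ALI}=S_t\Lambda^2/2$. Taking $y=b/\Sigma_d$ in (10) gives $P^\star_{\rm ALI}\le S_t^2\Lambda^2/(2\Sigma)+o(1)$. Subtracting proves the claim.

**(c)** Apply the assumed inequality to $\pi_1$. We obtain scores with $J(s)/c+W^2/(2G)\le\Sigma/2+o(1)$, where $W=W_2(p_0^s,\pi_1)$. Their costs are bounded, so (8) and the Cauchy–Schwarz inequality give
$$
\Sigma_d\le W+\sqrt{2S_tJ(s)}+o(1)\le\sqrt{(G+cS_t)\,\Sigma}+o(1).
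$$
Letting $d\to\infty$ yields $G\ge\Sigma-cS_t$. ∎

### C.7 Proof of Theorem 5

The statement concerns only distributions in $\mathcal M_d$, so by rescaling we may assume $\sigma_1=1$. Let $n=\lfloor\min\{d,L^2\}\rfloor\ge1$, and take
$$
q_0^1=\gamma,\qquad q_0^2(x)=\gamma(x)\prod_{j\le n}e^{-1/2}\cosh x_j .
$$
The second distribution is the uniform mixture of unit Gaussians centered on $\{\pm1\}^n\times\{0\}^{d-n}$. Both belong to $\mathcal M_d$, and their log-density ratio is $\sqrt n$-Lipschitz.

The geometric mean with weights $(1-\lambda,\lambda)$ has normalizing constant $z(\lambda)^n$, where
$$
z(\lambda)=\mathbb E\big(e^{-1/2}\cosh\epsilon\big)^\lambda,\qquad\epsilon\sim\mathcal N(0,1).
$$
The function $z$ is strictly convex, and $z(0)=z(1)=1$. Its minimizer is therefore an absolute constant $\lambda_0\in(0,1)$. Thus $p^\star_{\rm AND}$ is a product measure whose first $n$ factors have density
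$$
\varpi(x)\propto e^{-x^2/2}(\cosh x)^{\lambda_0}.
$$

We claim that $\varpi\notin\mathcal M_1$. Otherwise, $(\cosh x)^{\lambda_0}$ would be proportional on $\mathbb R$ to an entire function $A(x)=\int e^{xy-y^2/2}\mu(dy)$. The identity $A'\cosh=\lambda_0A\sinh$ would then extend from $\mathbb R$ to $\mathbb C$. So $A'/A$ would have residue $\lambda_0$ at $i\pi/2$. This is impossible, because residues of logarithmic derivatives are integers.

Since $\mathcal M_1$ is weakly closed, Pinsker's inequality gives
$$
\delta_0:=\inf_{p\in\mathcal M_1}D_{\rm KL}(p\|\varpi)>0 .
$$
Every coordinate marginal of a distribution $p\in\mathcal M_d$ lies in $\mathcal M_1$. The divergence to a product measure is at least the sum of the marginal divergences. Hence $D_{\rm KL}(p\|p^\star_{\rm AND})\ge n\delta_0$. The remaining inequality of the theorem follows from (1). ∎

## D Additional Proofs

### D.1 Proof of Lemma 1

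Let $\mathcal K_t(\cdot\mid x)$ be the conditional distribution of $u_t$ given $X_t=x$. Consider the Markov chain that draws $u_t$ from $\mathcal K_t(\cdot\mid X_t)$. By induction, it preserves the distribution of each pair $(X_t,u_t)$ and that of $X_0$. Splitting into positive and negative parts, we may assume $\phi_j\ge0$. We now make the kernels deterministic, one at a time.

Fix $t$. Let $\mathcal Q(x,u)\in[0,\infty]^{n+1}$ be the expectation of
$$
\Big(\tfrac12\sum_{k\le t}|u_k|^2,\ \phi_1(X_0),\dots,\phi_n(X_0)\Big)
$$
when the current chain is started from $(X_t,u_t)=(x,u)$. Let $\mathcal R\subset\mathbb R^{n+1}$ be the set of finite vectors $\mathbb E\,\mathcal Q(X_t,g(X_t))$, where $g$ ranges over Borel maps.

For two maps $g,g'$ with finite expectations, the vector measure
$$
B\mapsto\mathbb E\Big[\mathbf 1_B(X_t)\big(\mathcal Q(X_t,g(X_t))-\mathcal Q(X_t,g'(X_t))\big)\Big]
$$
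is finite. It is nonatomic because $X_t$ has a density. Lyapunov's theorem states that the range of such a measure is convex. Using $g$ on $B$ and $g'$ elsewhere shows that $\mathcal R$ is convex.

Represent $\mathcal K_t(\cdot\mid x)$ as the distribution of $g(x,\omega)$, with $g$ jointly Borel and $\omega$ uniform on $[0,1]$. By Tonelli's theorem,
$$
\mathbb E\,\mathcal Q(X_t,u_t)=\int_0^1\mathbb E\,\mathcal Q(X_t,g(X_t,\omega))\,d\omega .
$$
The left side is finite, so the integrand lies in $\mathcal R$ almost everywhere. In finite dimension, a convex set contains the mean of every integrable random vector with values in it, whether or not the set is closed. Hence a deterministic map can replace $\mathcal K_t$ without changing the cost or the expectations. After $T$ replacements, the controls come from a score. ∎

### D.2 Proof of Lemma 3

Expectations and norms without a subscripted measure are taken under $\gamma$. For a $2a$-Lipschitz function $g$, set
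$$
w=\frac{e^g}{\mathbb Ee^g},\qquad K=D_{\rm KL}(\gamma\|w\gamma)=-\mathbb E\log w,\qquad
\mathcal I=\mathbb E|\nabla g|^2,\qquad\chi=\|w-1\|_2 .
$$
By (F3), $K\le2a^2$. By (5), $\chi\le\|w\nabla g\|_2\le\sqrt{\mathcal I}+2a\chi$. Therefore
$$
\chi\le\sqrt{\mathcal I}+2a\chi\le R:=\frac{\sqrt{\mathcal I}}{1-2a}. \tag{11}
$$

Define the $C^1$ function $\psi(y)=\operatorname{sign}(y)\sqrt{2(e^y-1-y)}$. We have $\psi(y)^2/2=\int_0^y(e^v-1)\,dv$ and $v\le e^v-1\le e^v(e^v-1)$ for all real $v$. Integrating, separately for each sign of $y$, gives
$$
y\le\psi(y)\le e^y-1 .
$$
Consequently $\psi'(y)=(e^y-1)/\psi(y)$ lies between $1$ and $(e^y-1)/y$, and hence between $1$ and $e^y$.

Let $\Psi=\psi(\log w)$. Then $\mathbb E\Psi^2=2K$ and $-K\le\mathbb E\Psi\le0$. Also $\nabla\Psi=\psi'(\log w)\nabla g$, where $\psi'(\log w)$ lies between $1$ and $w$. With (11), these facts give
$$
\operatorname{Var}\Psi\ge2K-K^2\ge2K(1-a^2),\qquad\|\nabla\Psi\|_2\le\sqrt{\mathcal I}+2a\chi\le R. \tag{12}
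$$

*First bound.* Take $g=\varphi$. By (5) and (12),
$$
K\le\frac{\mathcal I}{2(1-a^2)(1-2a)^2}\le\frac{\mathcal I}{2(1-6a)}.
$$

*Second bound.* Take $g(z)=\varphi(u+z)-u^\top z$, which is $2a$-Lipschitz because $|u|\le a$. The measure $w\gamma$ is the translate of $\rho$ by $-u$. Hence $K=D_{\rm KL}(\mathcal N(u,I)\|\rho)$, and
$$
\mathbb E[w\nabla g]=\mathbb E_\rho\nabla\varphi-u=0 .
$$
It follows that
$$
|\mathbb E\nabla\Psi|=\big|\mathbb E[(\psi'(\log w)-w)\nabla g]\big|\le2a\chi\le2aR .
$$
The first inequality in (5), together with (12), now gives
$$
K\le\frac{(1+4a^2)\,\mathcal I}{4(1-a^2)(1-2a)^2}. \tag{13}
$$
Similarly, $|\mathbb E\nabla g|=|\mathbb E[(1-w)\nabla g]|\le\chi\sqrt{\mathcal I}\le\mathcal I/(1-2a)$. Thus
$$
\mathbb E|\nabla\varphi(u+\epsilon)|^2-|u|^2=\mathcal I+2u^\top\mathbb E\nabla g\ge\frac{1-4a}{1-2a}\,\mathcal I. \tag{14}
$$
Combining (13) and (14) proves the claim, since
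$$
(1-a^2)(1-2a)(1-4a)-(1+4a^2)(1-6a)=a^2(3+30a-8a^2)\ge0 .\qquad∎
$$

### D.3 Proof of Remark 1

We first show that the points of $\mathcal C$ obtained from the smaller class are dense in $\mathcal C$.

Given a score of finite cost, replace its control by zero wherever the control has norm greater than $R$. Run both chains with the same noise. They agree outside the event that some original control exceeds $R$ in norm. This event has probability $o(R^{-2})$, and the truncated cost is at most $TR^2/2$ on it. As $R\to\infty$, the costs therefore converge, and the path distributions converge in total variation.

Next, let uniformly bounded controls $u^n$ converge almost everywhere to a bounded control $u$. Let $s_n$ and $s$ be the corresponding scores. By bounded convergence,
$$
D_{\rm KL}(p^s_{0:T}\|p^{s_n}_{0:T})=\tfrac12\sum_t\mathbb E_{p^s}|u_t(X_t)-u^n_t(X_t)|^2\to0 .
$$
This again gives convergence in total variation, and then convergence of the costs.

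In both steps, the second moments of $X_0$ stay bounded, so the expected Lipschitz rewards converge. This proves density.

By density, the dual function is unchanged. By convexity of $\mathcal C$ and Assumption 2, strictly feasible points of $\mathcal C$ have costs arbitrarily close to $\bar P^\star_{\rm ALI}$. Approximating these points shows that the primal value is unchanged as well. ∎
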